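# Steering a Single-Input LTI System over Its Entire Reach Set with One Weighted Gramian: The Sharp Order of Input Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every state in the reach set of a controllable single-input linear time invariant (LTI) system can be attained within the input bounds, but the required input depends nonlinearly on that state. We determine, up to an absolute constant, how much the bounds must be widened in the worst case if this dependence is to be linear. For order $n$ and any integrable time-varying input range, one suitably weighted minimum energy law attains all reachable states once the range is widened about its center by the factor $3+3.2\ln n+\sqrt{\kappa}$. Here $\kappa$ counts the eigenvalues whose modes make at least half a turn over the horizon, so $\kappa=0$ for real spectrum. Neither growth term can be improved in order. The proof rests on a dimension-free inequality for the Gramians of four consecutive time intervals. It also gives every $n$ dimensional Chebyshev space on a compact interval a least squares projection of uniform norm at most $3+3.2\ln n$.

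## I. Introduction

The geometry of integrator reach sets with bounded input is known in considerable detail [1]. Haddad, Khodary and Halder [2] extended the boundary parameterization to time-varying input ranges, with the aim of understanding all single-input LTI reach sets through the integrator. A recent boundary characterization for a restricted class of LTI systems is given in [3]. These descriptions use bang-bang inputs, whose switching times depend nonlinearly on the target state.

In practice, one often steers with an input that is linear in the target, such as the minimum energy input. We ask how much of the reach set a linear law can retain, and whether the integrator governs the answer for other systems.

The loss is the norm of a projection onto a space of exponential polynomials in a weighted $L^1$ space. The Kadec–Snobar theorem [4] bounds the optimal loss by $\sqrt n$, and Lewis [5] gives $n^{|1/2-1/p|}$ in $L^p$. For the integrator with constant range, classical results on polynomial projections give the order $\ln n$ [6]. Uniform bounds are known for special families, such as lacunary Müntz spaces [7] and splines of fixed order [8], and numerical methods exist for individual spaces [9]. We know of no published bound of smaller order than $\sqrt n$ that holds for all real spectra, or for the integrator with all time-varying ranges.

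#### Specific Contributions

- We prove (Sec. III) an inequality for the Gramians of four consecutive intervals. It holds for every Chebyshev space and every weight, with constants independent of the dimension.
- We deduce (Sec. IV) that every controllable single-input system has a weighted minimum energy law that loses at most the factor $3+3.2\ln n+\sqrt\kappa$. The same argument bounds the projection constants of all Chebyshev spaces in $L^1$ and in the uniform norm by $3+3.2\ln n$.
- We show (Sec. V) that the worst-case order $\ln n+\sqrt\kappa$ is optimal among all linear laws. Thus, for real spectrum, the integrator with constant range is the worst case up to an absolute constant. With two inputs and time-varying ranges, the logarithmic bound fails even for a chain of integrators.

The proof uses the Temperley–Lieb expansion of products of minors [10], [11]. The loop picture is that of the double-dimer model [12], and the four-term combination in Lemma 3 was suggested by the four-determinant formula for dimers on a torus [13]. Bounding the entrywise absolute value of a projection and then reweighting follows work on electrical flows and oblivious routing [14], [15].

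#### Notations and Preliminaries

Let $\iota:=\sqrt{-1}$, and let $\|\cdot\|_F$ be the Frobenius norm. Throughout, $\gamma:[0,t]\to\mathbb R^n$ is continuous, and $\langle y,\gamma(\cdot)\rangle$ has finitely many zeros for each $y\ne0$. The space
$$\mathcal U:=\{\langle y,\gamma(\cdot)\rangle\mid y\in\mathbb R^n\}$$
is a *Chebyshev space* if each nonzero member has at most $n-1$ zeros. In that case $\det[\gamma(s_1),\dots,\gamma(s_n)]$ never vanishes on the connected Weyl chamber $s_1<\dots<s_n$, so it has constant sign there.

A *weight* is an integrable function $r\ge0$ with positive integral. For Borel sets $J,J'\subseteq[0,t]$, define
$$W_J:=\int_J\gamma\gamma^\top r\,\mathrm ds,\qquad W:=W_{[0,t]},\qquad K(s,s'):=\gamma(s)^\top W^{-1}\gamma(s'),$$
$$c(J,J'):=\operatorname{tr}\left(W^{-1}W_JW^{-1}W_{J'}\right)=\int_J\!\int_{J'}K(s,s')^2\,r(s)r(s')\,\mathrm ds'\mathrm ds.\tag{1}$$
The weighted least squares projection onto $\mathcal U$ is
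$$\Pi_rf:=\int_0^tK(\cdot,s')f(s')r(s')\,\mathrm ds'.$$
Note that $c([0,t],[0,t])=n$.

We view $[0,t]$ as a circle by identifying its endpoints. Sets $J_1,\dots,J_4$ are *cyclically ordered* if they lie, respectively, in four consecutive arcs that partition this circle.

A matching of points on a line is *noncrossing* if the upper semicircles joining matched points are disjoint. We use the following known result.

**Lemma 1** (Lam [11, Secs. 2–3], extending [10]). *Let an $N\times n$ real matrix of rank $n$ have maximal minors $\Delta_S\ge0$, indexed by the $n$ element sets $S$ of rows. Then there are numbers $F_{\tau,T}\ge0$, indexed by a noncrossing matching $\tau$ of some of the rows and a set $T$ of unmatched rows, such that for all $S,S'$,*
$$\Delta_S\Delta_{S'}=\sum_\tau F_{\tau,\,S\cap S'}.\tag{2}$$
*The sum runs over the noncrossing matchings that pair $S\setminus S'$ bijectively with $S'\setminus S$.*

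## II. Linear Steering and LTI Reach Set

### A. Main Idea

Consider a controllable system
$$\dot z=Az+bv,\qquad z\in\mathbb R^n,\quad v(s)\in[v_{\min}(s),v_{\max}(s)],\tag{3}$$
with measurable scalar input. We assume that the bounds are integrable and that $\mu:=(v_{\max}-v_{\min})/2$ is a weight. The initial state and the center of the range only translate the reach set, so we take both to be zero. With $\gamma(s):=e^{(t-s)A}b$, the reach set and its support function are
$$\mathcal Z_t=\Big\{\int_0^t\gamma v\,\mathrm ds\ \Big|\ |v|\le\mu\Big\},\qquad h_{\mathcal Z_t}(y)=\int_0^t|\langle y,\gamma\rangle|\,\mu\,\mathrm ds.$$

A *linear steering law* is an integrable $w:[0,t]\to\mathbb R^n$ with $\int_0^t\gamma w^\top\mathrm ds=I$. The input $v_z:=\langle w,z\rangle$ then attains the state $z$ at time $t$. The *overshoot* of $w$ is the least $\Lambda\in[1,\infty]$ such that $|v_z|\le\Lambda\mu$ almost everywhere for every $z\in\mathcal Z_t$. Equivalently, it is the least $\Lambda$ with
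$$h_{\mathcal Z_t}(w(s))\le\Lambda\mu(s)\quad\text{for almost every }s.\tag{4}$$
A law with overshoot $\Lambda$ attains all of $\Lambda^{-1}\mathcal Z_t$ without saturating.

Each weight $r$ defines the *weighted Gramian law*
$$v_z(s)=r(s)\,\gamma(s)^\top W^{-1}z,\tag{5}$$
which minimizes $\int v^2/r$ among inputs attaining $z$. If $z=\int\gamma v$, then $v_z(s)=r(s)\int K(s,s')v(s')\,\mathrm ds'$. We therefore need to control $|K|$, which we do in three steps.

**Step 1:** for a Chebyshev space and cyclically ordered sets, show that $c(J_1,J_3)$ and $c(J_2,J_4)$ cannot both be large.

**Step 2:** split the time axis recursively along weakly coupled pairs, and so bound $|K|$ on average for every weight.

**Step 3:** choose the weight so that the average bound becomes a pointwise bound.

**Remark 1.** We do not use the correspondence in [2, Thm. 1]. Replacing a state-dependent input range by its envelope gives in general only an outer bound on the reach set. For $\dot z=-z+v$ with $|v|\le1$, the reach set has half-width $1-e^{-t}$, while the associated integrator reach set has half-width $2t-1+e^{-t}$. The property we carry over from the integrator is the constant sign of the determinant on the Weyl chamber.

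### B. Chebyshev Subspace of the LTI System

**Lemma 2.** *Let $\kappa$ be the number of eigenvalues $\lambda$ of $A$, counted with multiplicity, for which $t\,|\operatorname{Im}\lambda|\ge\pi$. Then the space $\mathcal U$ of (3) contains a Chebyshev subspace of dimension $n-\kappa$.*

*Proof.* Let $D:=\mathrm d/\mathrm ds$. By controllability, $\mathcal U$ is the solution space of $\prod_\lambda(D+\lambda)f=0$. Let $\mathcal U_0$ be the solution space for the factors with $t|\operatorname{Im}\lambda|<\pi$.

A conjugate pair among these contributes an operator $(D-\alpha)^2+\omega^2$. It annihilates $\phi(s)=e^{\alpha s}\cos(\omega(s-t/2))$, which is positive on $[0,t]$. Hence it factors as $(D-2\alpha+\phi'/\phi)(D-\phi'/\phi)$.

Thus $\mathcal U_0$ is the kernel of a product of $n-\kappa$ real first order operators. By Rolle's theorem with an integrating factor, each of them lowers the number of zeros by at most one. A nonzero solution of a homogeneous first order linear equation has no zeros. So a nonzero member of $\mathcal U_0$ has at most $n-\kappa-1$ zeros. ∎

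## III. Crossing Inequality

Fix a weight $r$ and four consecutive arcs $J_1,\dots,J_4$ that partition the circle. For unimodular numbers $\zeta_j$, let
$$\Phi(\zeta_1,\dots,\zeta_4):=\Big|\det\sum_{j=1}^4\zeta_jW_{J_j}\Big|^2.$$
We need four values:
$$\begin{aligned}\Phi_1&:=\Phi(\iota,1,\iota,1),&\Phi_2&:=\Phi(\iota,1,-\iota,1),\\ \Phi_3&:=\Phi(1,\iota,1,-\iota),&\Phi_4&:=\Phi(1,-\iota,-1,\iota).\end{aligned}$$

**Lemma 3.** *If $\mathcal U$ is a Chebyshev space, then $\Phi_1+\Phi_4\le\Phi_2+\Phi_3$.*

*Proof.* Let $a_j$ be the common endpoint of $J_j$ and $J_{j+1}$, with indices modulo 4. By continuity, we may replace $r\,\mathrm ds$ by positive masses $r_i$ at points $0<s_1<\dots<s_N<t$ different from the $a_j$, with $N\ge n$.

The matrix with rows $\sqrt{r_i}\,\gamma(s_i)^\top$ has maximal minors $\Delta_S$ of one sign, which we may take to be positive. Identify row $i$ with the point $s_i$. The Cauchy–Binet formula gives
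$$\Phi(\zeta)=\sum_{S,S'}(\Delta_S\Delta_{S'})^2\prod_{j=1}^4\zeta_j^{\,|S\cap J_j|-|S'\cap J_j|}.\tag{6}$$

Apply (2) to both factors of $(\Delta_S\Delta_{S'})^2$. Group the terms by $T=S\cap S'$ and by the two matchings $\tau,\tau'$, which match the same set of points. Each group has coefficient $F_{\tau,T}F_{\tau',T}\ge0$. It suffices to show that each group contributes nonnegatively to $\Phi_2+\Phi_3-\Phi_1-\Phi_4$.

Draw $\tau$ by semicircles above the line and $\tau'$ by semicircles below it. This produces disjoint simple closed loops. The pairs $(S,S')$ in the group arise by assigning the points along each loop alternately to $S$ and $S'$. There are two choices for each loop, and they are independent.

For either choice, orient the loop so that it crosses the line upward at points of $S$ and downward at points of $S'$. The two choices give the two orientations. Let $\chi$ be the indicator function of the interior of the loop. Its contribution to $|S\cap J_j|-|S'\cap J_j|$ is then $\pm(\chi(a_j)-\chi(a_{j-1}))$, where the sign depends only on the orientation.

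In each of our four cases, $\zeta_j/\zeta_{j+1}=\iota^{\sigma_j}$ with $\sigma_j=\pm1$. For $\Phi_1,\dots,\Phi_4$, the vectors $\sigma$ are
$$(+,-,+,-),\quad(+,+,-,-),\quad(-,+,+,-),\quad(+,+,+,+).$$
Summing over the orientations, the group contributes to (6) its coefficient times
$$\prod_{\text{loops}}2\cos\Big(\frac\pi2\sum_{a_j\text{ inside the loop}}\sigma_j\Big).\tag{7}$$

If some loop encloses an odd number of the $a_j$, then (7) vanishes in all four cases. Assume that no loop does. A loop enclosing none or all of the $a_j$ has cosine $1$ in all four cases.

Let $q$ be the number of loops enclosing exactly two of the $a_j$. Their interiors are nested or disjoint, so they all induce the same splitting of the four points into two pairs. The cosines for such a loop are as follows.

| Splitting | $\Phi_1$ | $\Phi_2$ | $\Phi_3$ | $\Phi_4$ |
|---|---|---|---|---|
| $\{a_1,a_2\},\{a_3,a_4\}$ | $+1$ | $-1$ | $+1$ | $-1$ |
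| $\{a_1,a_4\},\{a_2,a_3\}$ | $+1$ | $+1$ | $-1$ | $-1$ |
| $\{a_1,a_3\},\{a_2,a_4\}$ | $-1$ | $+1$ | $+1$ | $-1$ |

If $q$ is even, the contribution to $\Phi_2+\Phi_3-\Phi_1-\Phi_4$ is zero. If $q$ is odd, it is zero for the first two splittings and nonnegative for the third. ∎

**Example 1.** Let $n=2$, with one point mass in each arc. By the Plücker relation,
$$\begin{aligned}\Phi_2+\Phi_3-\Phi_1-\Phi_4&=8\left(\Delta_{13}^2\Delta_{24}^2-\Delta_{12}^2\Delta_{34}^2-\Delta_{14}^2\Delta_{23}^2\right)\\&=16\,\Delta_{12}\Delta_{34}\Delta_{14}\Delta_{23}.\end{aligned}$$
So Lemma 3 can fail when the minors have different signs.

The next lemma does not need the Chebyshev property.

**Lemma 4.** *We have $\Phi_1>0$, and*
$$\Phi_2\le e^{-4c(J_1,J_3)}\,\Phi_1,\qquad\Phi_3\le e^{-4c(J_2,J_4)}\,\Phi_1.$$

*Proof.* Change basis so that $W=I$. Define
$$V:=\begin{pmatrix}W_{J_1}^{1/2}\\W_{J_3}^{1/2}\end{pmatrix},\qquad G:=VV^\top,\qquad E:=\begin{pmatrix}I_n&0\\0&-I_n\end{pmatrix}.$$
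Since $V^\top V\preceq I$, we have $0\preceq G\preceq I$. Hence $R:=((I-G)^2+G^2)^{1/2}$ is invertible and has norm at most 1. Sylvester's determinant identity gives
$$\Phi_1=|\det(I-G+\iota G)|^2=\det R^2>0,\qquad\Phi_2=|\det(I-G+\iota EG)|^2.$$
Moreover,
$$(I-G+\iota EG)^*(I-G+\iota EG)=R^2+\iota(EG-GE).$$
Therefore $\Phi_2/\Phi_1=\det(I+\iota Y)$, where $Y:=R^{-1}(EG-GE)R^{-1}$ is real and skew-symmetric.

The matrix $I+\iota Y$ is positive semidefinite. Its eigenvalues thus come in pairs $1\pm y_k$ with $|y_k|\le1$, and
$$\Phi_2/\Phi_1=\prod_{k=1}^n(1-y_k^2)\le\exp\left(-\tfrac12\|Y\|_F^2\right).$$
Since $\|R\|\le1$,
$$\|Y\|_F^2\ge\|EG-GE\|_F^2=8\,\big\|W_{J_1}^{1/2}W_{J_3}^{1/2}\big\|_F^2=8\,c(J_1,J_3).$$
This proves the first inequality.

Multiplying all $\zeta_j$ by $-\iota$ and conjugating shows that $\Phi_1=\Phi(1,\iota,1,\iota)$. The second inequality follows by the same argument with $J_2,J_4$ in place of $J_1,J_3$. ∎

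**Theorem 1.** *Let $\mathcal U$ be a Chebyshev space of any dimension, and let $r$ be any weight. For cyclically ordered Borel sets $J_1,\dots,J_4$,*
$$e^{-4c(J_1,J_3)}+e^{-4c(J_2,J_4)}\ge1.\tag{8}$$
*In particular, $\min\{c(J_1,J_3),c(J_2,J_4)\}\le(\ln2)/4$.*

*Proof.* By (1), $c$ is monotone under inclusion. We may therefore enlarge the sets to four arcs that partition the circle. Since $\Phi_4\ge0$, Lemma 3 gives $\Phi_1\le\Phi_2+\Phi_3$. Now divide by $\Phi_1$ and apply Lemma 4. ∎

This completes **Step 1**.

## IV. Upper Bounds

### A. Absolute Value of the Kernel

**Theorem 2.** *Suppose $\mathcal U$ contains a Chebyshev subspace of dimension $n-\kappa$, and put*
$$L:=2+3.2\ln n+\sqrt\kappa.$$
*For every weight $r$ and every nonnegative $g\in L^2(r\,\mathrm ds)$,*
$$\int_0^t\!\!\int_0^t|K(s,s')|\,g(s)g(s')\,r(s)r(s')\,\mathrm ds\,\mathrm ds'\le L\int_0^tg^2r\,\mathrm ds.\tag{9}$$

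*Proof.* Normalize so that $\mathrm dm:=g^2r\,\mathrm ds$ is a probability measure. It has no atoms.

Write $K=K_0+K_1$, where $K_0$ is the kernel of the Chebyshev subspace. Then $K_1$ is the kernel of an orthogonal projection of rank $\kappa$. By the Cauchy–Schwarz inequality, it contributes at most $\sqrt\kappa$. We may therefore assume that $\mathcal U$ itself is a Chebyshev space.

Let $\mathcal E(J,J')$ be the integral on the left of (9) restricted to $J\times J'$. By Cauchy–Schwarz,
$$\mathcal E(J,J')\le\sqrt{c(J,J')\,m(J)\,m(J')}.\tag{10}$$
Call a pair $(J,J')$ *light* if $c(J,J')\le(\ln2)/4$.

We claim that every Borel set $C$ with $m(C)>0$ has a partition $C=P\cup Q$ with
$$\min\{m(P),m(Q)\}\ge m(C)/4,\qquad2\,\mathcal E(P,Q)\le1.79\,m(C).\tag{11}$$

Cut $C$ into four cyclically ordered parts of equal mass. By Theorem 1, one pair of opposite parts is light. Take this pair as the initial $P,Q$, and call the other two parts *gaps*.

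Bisect the gap leading from $Q$ to $P$ into consecutive parts $C',C''$ of equal mass. The sets $Q,C',C'',P$ are cyclically ordered, so at least one of the following applies.

- If $(Q,C'')$ is light, add $C''$ to $P$ and keep $C'$ as the gap.
- Otherwise $(C',P)$ is light. Add $C'$ to $Q$ and keep $C''$ as the gap.

Either way, $P\times Q$ grows by the product of a light pair. Repeat indefinitely, and then treat the second gap in the same way. What remains is $m$-null and contributes nothing, so we add it to $P$.

At the $j$th bisection, the added part has mass $2^{-j}m(C)/4$. The opposite set has mass at most $m(C)/2$ for the first gap, and at most $3m(C)/4$ for the second. By (10),
$$\frac{2\,\mathcal E(P,Q)}{m(C)}\le\sqrt{\ln2}\left[\frac14+\Big(\sqrt{\tfrac18}+\sqrt{\tfrac3{16}}\Big)\sum_{j\ge1}2^{-j/2}\right]<1.79.$$
This proves (11).

Starting from $[0,t]$, apply (11) to every part whose mass exceeds $4/n$. The process terminates, and every final part has mass in $[1/n,4/n]$.

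Track the entropy $\sum_Cm(C)\ln(1/m(C))$ of the current partition. It starts at $0$ and ends at no more than $\ln n$. Splitting $C$ increases it by at least
$$\left(\tfrac14\ln4+\tfrac34\ln\tfrac43\right)m(C)>0.562\,m(C).$$
Since $1.79/0.562<3.2$, the terms $2\mathcal E(P,Q)$ from all the splits sum to at most $3.2\ln n$.

By (10), the final parts contribute
$$\sum_C\mathcal E(C,C)\le\Big(\sum_Cm(C)^2\Big)^{1/2}\Big(\sum_Cc(C,C)\Big)^{1/2}\le\sqrt{4/n}\,\sqrt n=2.$$
Adding the two contributions gives (9). ∎

This completes **Step 2**.

### B. Choice of the Weight

**Lemma 5.** *Let $\mathcal U$ and $L$ be as in Theorem 2. Let $\mu$ be a weight, $1\le p<\infty$, and $\varepsilon>0$. There is a continuous $\eta>0$ such that the kernel for the weight $r=\eta^{p-2}\mu$ satisfies*
$$\int_0^t|K(s,s')|\,\eta(s')r(s')\,\mathrm ds'\le(1+\varepsilon)L\,\eta(s)\qquad\text{for all }s\in[0,t].\tag{12}$$

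*Proof.* Scaling $\mu$ does not affect (12), so assume $\int\mu=1$. Let $\mathcal N$ be the nonempty convex set of seminorms $\rho$ on $\mathbb R^n$ with $\int\rho(\gamma)\mu=1$.

If $\rho\in\mathcal N$ and $|\langle y,\cdot\rangle|\le\rho$, then $\int|\langle y,\gamma\rangle|\mu\le1$. This confines $y$ to a fixed bounded set. So the members of $\mathcal N$ are uniformly Lipschitz, and $\mathcal N$ is compact under uniform convergence on the unit sphere.

Given $\rho\in\mathcal N$, put $\eta:=\varepsilon+\rho(\gamma)$ and $r:=\eta^{p-2}\mu$, and let $W$ be the corresponding Gramian. Define
$$\tilde\rho(x):=\int_0^t|x^\top W^{-1}\gamma|\,\eta r\,\mathrm ds,\qquad\ell:=\int_0^t\tilde\rho(\gamma)\mu\,\mathrm ds>0.$$
The map $\rho\mapsto\tilde\rho/\ell$ is continuous from $\mathcal N$ to itself. By Schauder's theorem it has a fixed point, at which
$$\int_0^t|K(s,s')|\,\eta(s')r(s')\,\mathrm ds'=\ell\,(\eta(s)-\varepsilon).\tag{13}$$

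Multiply (13) by $\eta r=\eta^{p-1}\mu$, integrate, and apply (9) with $g=\eta$. This gives
$$\ell\Big(\int\eta^p\mu-\varepsilon\int\eta^{p-1}\mu\Big)\le L\int\eta^p\mu.$$
By Hölder's inequality, $(\int\eta^{p-1}\mu)(\int\eta\mu)\le\int\eta^p\mu$. Also $\int\eta\mu=1+\varepsilon$. Hence $\ell\le(1+\varepsilon)L$, and (13) implies (12). ∎

We can now complete **Step 3**.

**Theorem 3.** *Consider the controllable single-input system (3), with any horizon $t>0$ and any half-width $\mu$ that is a weight. Let $\kappa$ be the number of eigenvalues with $t|\operatorname{Im}\lambda|\ge\pi$, counted with multiplicity. There is a continuous $\eta>0$ such that the law (5) with $r=\mu/\eta$ has overshoot at most*
$$\Lambda_{n,\kappa}:=3+3.2\ln n+\sqrt\kappa.$$
*In particular, the set $\mathcal P_t:=\{z\mid|\gamma(s)^\top W^{-1}z|\le\eta(s)\ \ \forall s\in[0,t]\}$, on which this law does not saturate, satisfies*
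$$\mathcal P_t\subseteq\mathcal Z_t\subseteq\Lambda_{n,\kappa}\,\mathcal P_t.$$

*Proof.* By Lemma 2, we may apply Lemma 5 with $p=1$ and $\varepsilon=1/L$. Then $\eta r=\mu$ and $(1+\varepsilon)L=\Lambda_{n,\kappa}$. If $z=\int\gamma v$ with $|v|\le\mu$, then
$$|\gamma(s)^\top W^{-1}z|\le\int_0^t|K(s,s')|\,\mu(s')\,\mathrm ds'\le\Lambda_{n,\kappa}\,\eta(s).$$
Thus $z\in\Lambda_{n,\kappa}\mathcal P_t$ and $|v_z|\le\Lambda_{n,\kappa}\mu$. Conversely, $z\in\mathcal P_t$ gives $|v_z|\le r\eta=\mu$, so $z\in\mathcal Z_t$. ∎

For real spectrum, the bound depends only on $n$. The same construction also bounds projections onto arbitrary Chebyshev spaces.

**Theorem 4.** *Let $\mathcal U$ be any $n$ dimensional Chebyshev space on $[0,t]$.*

1. *For every weight $\mu$ and $1\le p<\infty$, there is a weight $r$ such that $\Pi_r$ has norm at most $(3+3.2\ln n)^{|1-2/p|}$ on $L^p(\mu\,\mathrm ds)$.*
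2. *There is a positive continuous weight $r$ such that $\Pi_r$ has norm at most $3+3.2\ln n$ on $C([0,t])$.*

*Proof.* Take $\eta$ and $r$ from Lemma 5, with $\kappa=0$ and with $\varepsilon$ so small that $(1+\varepsilon)^2L\le L+1$.

With respect to the measure $\eta^p\mu\,\mathrm ds$, the operator $g\mapsto\eta^{-1}\Pi_r(\eta g)$ has the symmetric kernel $K(s,s')/(\eta(s)\eta(s'))$. It is an orthogonal projection on $L^2$. By (12) and symmetry, its norms on $L^\infty$ and $L^1$ are at most $(1+\varepsilon)L$. The Riesz–Thorin theorem bounds its norm on $L^p$ by $((1+\varepsilon)L)^{|1-2/p|}$. Multiplication by $\eta$ is an isometry from $L^p(\eta^p\mu\,\mathrm ds)$ onto $L^p(\mu\,\mathrm ds)$, which proves part 1.

For part 2, take $\mu\equiv1/t$. Since $\mathcal U$ is finite dimensional, there is a finite $p$ such that $\|f\|_\infty\le(1+\varepsilon)\|f\|_p$ on $\mathcal U$. For the corresponding weight and every continuous $f$,
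$$\|\Pi_rf\|_\infty\le(1+\varepsilon)\|\Pi_rf\|_p\le(1+\varepsilon)^2L\,\|f\|_\infty.\qquad∎$$

**Remark 2.** The order $\ln n$ in part 2 is optimal, by the Kharshiladze–Lozinski theorem for polynomials [6]. For $p=1$ it is optimal by Theorem 5 below. We do not claim optimality for $1<p<\infty$.

## V. Lower Bounds

The arguments here adapt classical ones for Fourier projections and lacunary series [6], [16].

**Theorem 5.** *Let $\mu\equiv1$.*

1. *For the $n$th order integrator, every linear steering law has overshoot at least $\frac18\sum_{k=1}^n\frac1k$.*
2. *For every even $\kappa$ with $2\le\kappa\le n$, there is a controllable single-input system of order $n$ with exactly $\kappa$ nonreal eigenvalues for which, at $t=2\pi$, every linear steering law has overshoot at least $\sqrt{\kappa/32}$.*

*Consequently, for even $\kappa\le n$, consider all systems (3) of order $n$ with at most $\kappa$ eigenvalues satisfying $t|\operatorname{Im}\lambda|\ge\pi$. The worst-case optimal overshoot in this class is $\Theta(1+\ln n+\sqrt\kappa)$, with absolute constants.*

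*Proof.* For part 1, substitute $s=t(1-\cos\theta)/2$. After a linear change of state, $z_j=\int_0^\pi v\sin j\theta\,\mathrm d\theta$ for $1\le j\le n$. A linear law then satisfies $\int_0^\pi w_j\sin j\theta\,\mathrm d\theta=1$. By (4), for almost every $\theta$, the odd function
$$f_\theta(\phi):=\sum_{j=1}^nw_j(\theta)\sin j\phi$$
has $\int_{-\pi}^\pi|f_\theta|\le2\Lambda$.

Fejér's polynomial
$$\psi(x):=\sum_{k=1}^n\frac{\cos(n+1-k)x-\cos(n+1+k)x}{k}=2\sin((n+1)x)\sum_{k=1}^n\frac{\sin kx}{k}$$
satisfies $|\psi|\le4$ [16]. Hence
$$\pi\sum_{j=1}^n\frac{w_j(\theta)\sin j\theta}{n+1-j}=\int_{-\pi}^\pi f_\theta(\phi)\,\psi(\phi-\theta)\,\mathrm d\phi\le8\Lambda.$$
Integrating over $\theta\in[0,\pi]$ proves part 1.

For part 2, take the companion system with characteristic polynomial
$$(\lambda+M)^{n-\kappa}\prod_{j=1}^{\kappa/2}(\lambda^2+4^j).$$
In suitable coordinates, $\gamma=(\gamma_0,\gamma_1)$. Here $\gamma_0$ carries the real modes, and $\gamma_1$ lists the functions $\sqrt2\cos2^js$ and $\sqrt2\sin2^js$. In particular, $|\gamma_1|=\sqrt\kappa$. Write $f_i:=\langle y_i,\gamma_i\rangle$, and take norms with respect to $\mathrm ds/2\pi$.

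The sums $2^j+2^k$ with $j\le k$ are distinct. Writing $f_1$ as the real part of $\sum_j\alpha_je^{\iota2^js}$ therefore gives $\|f_1\|_4^4\le8\|f_1\|_2^4$. By Hölder's inequality,
$$\|f_1\|_1\ge\|f_1\|_2/\sqrt8=|y_1|/\sqrt8.$$

Choose $\delta>0$ so that every $f_1$ has at most a quarter of its $L^1$ mass in $[t-\delta,t]$. Then choose $M$ so large that every $f_0$ has at most a quarter of its mass outside that interval. This is possible because, in the variable $M(t-s)$, the functions $f_0$ form a fixed finite dimensional subspace of $L^1(0,\infty)$. It follows that $\|f_0+f_1\|_1\ge\frac12\|f_1\|_1$, and so
$$h_{\mathcal Z_t}(y_0,y_1)\ge\pi|y_1|/\sqrt8.$$

For a linear law $w=(w_0,w_1)$, (4) now gives $|w_1|\le\sqrt8\,\Lambda/\pi$ almost everywhere. Hence
$$\kappa=\int_0^{2\pi}\langle\gamma_1,w_1\rangle\,\mathrm ds\le\sqrt{32\kappa}\,\Lambda.$$
The last assertion follows from parts 1 and 2 together with Theorem 3. ∎

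**Example 2.** The weight matters even for the integrator with $\mu\equiv1$. For $r\equiv1$, the law (5) replaces an admissible input by a partial sum of its Legendre series. Its overshoot is therefore the Legendre Lebesgue constant, which has order $\sqrt n$ [17]. For $r(s)=\sqrt{s(t-s)}$, it replaces the input by a partial sum of its sine series in $\theta$, and the overshoot has order $\ln n$.

**Example 3.** With two inputs, define the overshoot by requiring $|v_{z,j}|\le\Lambda\mu_j$ for $j=1,2$. We show that it can have order $\sqrt n$ even when $A$ is nilpotent.

Let $q$ be an odd prime, and let $(A,b)$ be the integrator of order $n=3q-2$, with $t=3q$. Using the Legendre symbol, put
$$\beta_j:=q^{-1/2}\left(\frac jq\right)+q^{-1},\qquad b_2:=\sum_{|j|<q}\beta_je^{jA}b.$$
The circulant matrix $O:=(\beta_{k-i})_{q\le i,k<2q}$ is orthogonal, with entries at most $2/\sqrt q$ in absolute value.

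The vectors $e^{kA}b$, $1\le k\le n$, form a basis. Call the indices $q\le k<2q$ *middle*. Let $\mu_1$ consist of pulses of width $\delta$ at $t-s=k$, with mass $1$ for middle $k$ and mass $M$ for the other $k\le n$. Let $\mu_2$, the half-width for the input vector $b_2$, consist of the middle pulses only. Multiply the non-middle basis vectors by $M$.

Let $\delta\to0$ and then $M\to\infty$. In these coordinates, the reach set tends to the zonotope generated by the unit vectors $e_k$ and by the rows $O_i$, placed in the middle coordinates.

Suppose laws of overshoot at most $\Lambda$ exist for all small $\delta$ and large $M$. Integrate them over each pulse and divide by its mass. By (4), the resulting vectors are bounded, so we may pass to convergent subsequences. Take the trace of the steering identity over the middle coordinates. This gives vectors $w_k,w_i'\in\mathbb R^q$ with
$$\sum_k\langle e_k,w_k\rangle+\sum_i\langle O_i,w_i'\rangle=q,$$
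each of which satisfies $\|w\|_1+\|Ow\|_1\le\Lambda$.

Now $|\langle e_k,w\rangle|\le2\|Ow\|_1/\sqrt q$ and $|\langle O_i,w\rangle|\le2\|w\|_1/\sqrt q$. Hence $\Lambda\ge\sqrt q/4$. So for some choice of $\delta$ and $M$, every linear law has overshoot greater than $\sqrt q/5$.

## VI. Concluding Remarks

For controllable single-input LTI systems, the worst-case cost in input amplitude of steering linearly over the whole reach set has order $1+\ln n+\sqrt\kappa$, and a weighted Gramian law attains it. For real spectrum, no choice of eigenvalues, horizon or time-varying range is worse than the integrator by more than an absolute constant.

The weight comes from a fixed point theorem, and we give no convergent algorithm for computing it. The constants are not optimized, so the bound falls below $\sqrt n$ only when $n$ is several hundred. We leave open whether Theorem 4 holds with a bound independent of $n$ for each $1<p<\infty$, and what happens for two inputs with real spectrum and constant ranges.
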